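# A First-Order Proof of the Gradient Dominance and Regularity Conditions for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Liang (2017) established two local properties of the square loss of linear, linear residual and one-hidden-layer networks with square weight matrices: gradient dominance, and a regularity condition on a cone of directions. We derive their six theorems, with the same constants and neighborhoods, from two lemmas of a few lines each. Gradient dominance follows by moving one layer so that the error is rescaled. Regularity follows by linearizing the gradient once. The proof needs no classification of minimizers, no Kronecker calculus and no second derivatives. The nonlinear regularity theorem requires a continuity hypothesis that the original proof uses without stating, and we show that the theorem is false whenever this hypothesis fails.

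## 1 Introduction

The training loss of a neural network is nonconvex and its minimizers are rarely isolated, so local analyses of gradient descent rely on substitutes for strong convexity. Let $\theta^*$ be a global minimizer of a loss $F$. One substitute is the *gradient dominance condition* (Polyak, 1963),
$$F(\theta)-F(\theta^*)\le \lambda\|\nabla F(\theta)\|^2 .$$
Another is the *regularity condition* (Candès et al., 2015),
$$\langle \nabla F(\theta),\theta-\theta^*\rangle\ge \alpha\|\nabla F(\theta)\|^2+\beta\|\theta-\theta^*\|^2 .$$

The main result of Zhou and Liang (2017) is that three types of networks satisfy both conditions locally, the second along certain directions. It is stated as six theorems, whose numbering we keep.

Their proof first classifies the minimizers through a theorem of Baldi and Hornik (1989). It then computes the gradient and Hessian of each loss in Kronecker form. For regularity, it expands both $F$ and $\langle\nabla F,\theta-\theta^*\rangle$ to second order, which brings in third derivatives of $F$, and it bounds the gradient throughout a neighborhood. This paper gives a self-contained proof without these steps.

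### 1.1 Our Contributions

**Global minimizers:** The theorems need only that the factors of the network output are invertible at a minimizer. This holds because their product is the invertible matrix $Y$.

**Gradient dominance condition:** We never compute the gradient. A single layer can be moved along a line on which the error $e$ becomes exactly $(1+t)e$. Differentiating in $t$ and applying Cauchy–Schwarz gives Theorems 1–3.

**Regularity condition:** One first-order expansion reduces Theorems 4–6 to a bound on one operator norm at one point. It also gives a radius independent of the trade-off parameter $\gamma$, as the original statements assert. The radius produced by the original argument depends on $\gamma$.

### 1.2 Related Work

**Gradient dominance for networks:** The shortest earlier argument we know is that of Hardt and Ma (2017, Theorem 2.2), adapted to linear networks by Charles and Papailiopoulos (2018, Theorem 4.5). It derives a matrix formula for each partial gradient and bounds it below by singular value inequalities for products. Our Lemma 1 is a dual form of that estimate and dispenses with both ingredients. That argument is already short, so the saving here is smaller than for regularity. Summing over layers is common to all these proofs, and using only the output layer in Theorem 3 is taken from Zhou and Liang.

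Liu et al. (2022) reduce gradient dominance to an eigenvalue bound for the tangent kernel, which must then be verified for each network. Elhishi et al. (2026) obtain Łojasiewicz inequalities for deep matrix factorization, including rank-deficient targets, with different constants and neighborhoods.

**Local conditions for general losses:** Pairing the gradient with a direction toward a minimizer and applying Cauchy–Schwarz is a standard device (Karimi et al., 2016; Csiba and Richtárik, 2017). The expansion in Lemma 2 is the classical Gauss–Newton approximation (Nocedal and Wright, 2006, Chapter 10). Liu et al. (2023) prove a related "aiming" inequality toward the nearest minimizer, assuming quadratic growth and a Lipschitz Hessian or Jacobian. Rebjock and Boumal (2023) show that several local conditions, including gradient dominance, are equivalent for $C^2$ losses. None of these results is used below.

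## 2 Preliminaries of Three Neural Networks

The data are $X,Y\in\mathbb R^{d\times m}$, with $XX^\top$ and $XY^\top$ invertible. As in all six original theorems we take $m=d$, except in Proposition 1(a). Thus $X$ and $Y$ are invertible. We do not need Zhou and Liang's further assumption of distinct eigenvalues.

A parameter $\theta$ is a tuple of $d\times d$ matrices. On matrices and tuples, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Euclidean inner product and norm of the entries. The operator norm is $\|\cdot\|$, so $\|PDR\|_F\le\|P\|\|D\|_F\|R\|$. Empty products equal $I$, and $0^0=1$.

For invertible $M$, the smallest singular value is $\eta_{\min}(M)=1/\|M^{-1}\|$. For $\tau>0$,
$$\eta_{\min}(M^*)\ge2\tau\ \text{ and }\ \|M-M^*\|\le\tau\quad\Longrightarrow\quad\|M^{-1}\|\le1/\tau, \tag{1}$$
because $\|Mv\|\ge2\tau\|v\|-\tau\|v\|$ for every vector $v$.

Each loss has the form $F=\frac12\|e\|_F^2$ for an error matrix $e=e(\theta)$. We say that a weight matrix $B$ has *side factors* $P,R$ at $\theta$ if, with the other weights fixed,
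$$\text{replacing } B \text{ by } B+D \text{ replaces } e \text{ by } e+PDR\quad\text{for every } D. \tag{2}$$

### 2.1 Linear Neural Networks

The loss $h(W)$ has error $e=W_l\cdots W_1X-Y$. The side factors of $W_k$ are
$$P_k=W_l\cdots W_{k+1},\qquad R_k=W_{k-1}\cdots W_1X. \tag{3}$$
Taking $W_1=YX^{-1}$ and all other layers equal to $I$ gives zero loss. So every global minimizer satisfies $W_l^*\cdots W_1^*X=Y$, and each $W_k^*$ is invertible.

### 2.2 Linear Residual Neural Networks

The loss is $f(A)=h(W)$, where $W_k=I+A_{kr}\cdots A_{k1}$ for $1\le k\le l$. The side factors of $A_{kq}$ are
$$P_{kq}=P_kA_{kr}\cdots A_{k(q+1)},\qquad R_{kq}=A_{k(q-1)}\cdots A_{k1}R_k. \tag{4}$$
Any $W_k$ is realized by $A_{k1}=W_k-I$ and $A_{kq}=I$ for $q>1$. So the minimum is again zero, and each $W_k^*$ is invertible at a minimizer. A minimizer has *full rank* if every $A_{kq}^*$ is invertible.

### 2.3 Nonlinear Neural Networks with One Hidden Layer

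The loss $g(W)$ has error $e=W_2\sigma(W_1X)-Y$, where $\sigma:\mathbb R\to\mathbb R$ is differentiable, onto, and applied entrywise. The side factors of $W_2$ are $I$ and $\sigma(W_1X)$.

Choose $Z$ with $\sigma(Z)=Y$. Then $W_1=ZX^{-1}$ and $W_2=I$ give zero loss. So $W_2^*\sigma(W_1^*X)=Y$ at every minimizer, and both factors are invertible.

### 2.4 Explicit Form of the Minimizers

The six theorems use nothing more about minimizers. For completeness, we also recover their explicit form. Call $(B_1,\dots,B_n)$ a *factorization* of $N$ if $B_n\cdots B_1=N$. Put $M=YX^\top(XX^\top)^{-1}$ and $\Sigma=MXY^\top$.

**Proposition 1.** *Let $N$ be invertible, $U$ orthogonal and $n\ge2$. The factorizations of $N$ are exactly*
$$B_n=UC_n,\qquad B_k=C_{k+1}^{-1}C_k\ \ (1<k<n),\qquad B_1=C_2^{-1}U^\top N, \tag{5}$$
*with $C_2,\dots,C_n$ invertible. Moreover:*

*(a) For any $m\ge d$, the minimizers of $h$ are the factorizations of $M$, and $\min h=\frac12(\operatorname{Tr}YY^\top-\operatorname{Tr}\Sigma)$.*

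*(b) $A^*$ is a full-rank minimizer of $f$ if and only if $W^*$ factorizes $M$ and each $W_k^*-I$ is invertible. Then $(A_{k1}^*,\dots,A_{kr}^*)$ is a factorization of this invertible matrix.*

*(c) $W^*$ minimizes $g$ if and only if $(\sigma(W_1^*X)X^{-1},W_2^*)$ factorizes $M$.*

Taking for $U$ an eigenvector matrix of $\Sigma$, or of $(W_k^*-I)(W_k^*-I)^\top$, gives Propositions 1–3 of Zhou and Liang. Their formula for $\min h$ omits the factor $\frac12$.

## 3 Gradient Dominance Condition

A layer with invertible side factors can cancel the whole error by itself. If a short move achieves this, the loss must be steep in that layer.

**Lemma 1.** *Let $\mu>0$. If $B$ has invertible side factors at $\theta$ with $\|P^{-1}\|\|R^{-1}\|\le1/\mu$, then*
$$\|\nabla_BF(\theta)\|_F^2\ge2\mu^2F(\theta).$$

Each theorem in this section follows by counting the matrices in $P$ and $R$. Each implies that all critical points in its neighborhood are global minimizers.

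### 3.1 Linear Neural Networks

**Theorem 1.** *Let $W^*$ be a global minimizer of $h$, and put $\tau=\frac12\min_k\eta_{\min}(W_k^*)$. If $\|W_k-W_k^*\|<\tau$ for all $k$, then*
$$h(W)-h(W^*)\le\frac{\|\nabla h(W)\|_F^2}{2l\,\tau^{2(l-1)}\eta_{\min}^2(X)}.$$

### 3.2 Linear Residual Neural Networks

**Theorem 2.** *Let $A^*$ be a full-rank global minimizer of $f$. Put $\tau=\frac12\min_k\eta_{\min}(W_k^*)$ and $\tilde\tau=\frac12\min_{k,q}\eta_{\min}(A_{kq}^*)$. If $\|W_k-W_k^*\|<\tau$ and $\|A_{kq}-A_{kq}^*\|<\tilde\tau$ for all $k,q$, then*
$$f(A)-f(A^*)\le\frac{\|\nabla f(A)\|_F^2}{2lr\,\tilde\tau^{2(r-1)}\tau^{2(l-1)}\eta_{\min}^2(X)}.$$

Zhou and Liang use a ball of radius $\min\{\hat\tau,\tilde\tau\}$, where $\hat\tau$ is chosen to force $\|W_k-W_k^*\|<\tau$. That ball lies in the set above.

### 3.3 Nonlinear Neural Networks with One Hidden Layer

**Theorem 3.** *Let $W^*$ be a global minimizer of $g$, and put $\tau=\frac12\eta_{\min}(\sigma(W_1^*X))$. If $\|\sigma(W_1X)-\sigma(W_1^*X)\|\le\tau$, then*
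$$g(W)\le\frac{\|\nabla_{W_2}g(W)\|_F^2}{2\tau^2}\le\frac{\|\nabla g(W)\|_F^2}{2\tau^2}.$$

The first inequality does not use differentiability of $\sigma$. It therefore holds for the parametric ReLU even at its kink.

## 4 Regularity Condition

Let $J(\theta)$ be the derivative of $e$ at $\theta$. Write $J_*=J(\theta^*)$ and $\Delta=\theta-\theta^*$.

For $L>0$, we call $F$ *$L$-regular at $\theta^*$* if for every $\delta>0$ there is $\epsilon(\delta)>0$ with the following property. Whenever each matrix in $\Delta$ has Frobenius norm less than $\epsilon(\delta)$ and
$$\|J_*\Delta\|_F\ge\delta\|\Delta\|_F, \tag{6}$$
we have, for all $\gamma\in(0,1)$,
$$\langle\nabla F(\theta),\Delta\rangle\ge\frac{\gamma}{L}\|\nabla F(\theta)\|_F^2+\frac{(1-\gamma)\delta^2}{2}\|\Delta\|_F^2. \tag{7}$$

This is the conclusion of Zhou and Liang's Theorems 4–6, because their matrices $G(W^*)$, $Q(A^*)$ and $H(W^*)$ represent $J_*$ when columns are stacked. Indeed, by (2) the blocks of $J$ for the two linear models are the maps $D\mapsto PDR$, whose matrices $R^\top\otimes P$ are their $G_k$ and $Q_{kq}$. For the nonlinear model, the chain rule gives
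$$J(W)(D_1,D_2)=W_2\big(\sigma'(W_1X)\circ(D_1X)\big)+D_2\,\sigma(W_1X), \tag{8}$$
where $\circ$ is the entrywise product. The matrix of this map is their $H$.

**Lemma 2.** *Suppose that $e(\theta^*)=0$, that $e$ is differentiable near $\theta^*$, and that $J$ is continuous at $\theta^*$. If $\|J_*\|^2<L/2$, then $F$ is $L$-regular at $\theta^*$.*

### 4.1 Linear Neural Networks

**Theorem 4.** *Let $W^*$ be a global minimizer of $h$, and put $\zeta=2\max_k\|W_k^*\|$. Then $h$ is $L$-regular at $W^*$ with*
$$L=l\,\zeta^{2(l-1)}\|X\|^2.$$

### 4.2 Linear Residual Neural Networks

**Theorem 5.** *Let $A^*$ be a global minimizer of $f$, of any rank. Put $\zeta=2\max_k\|W_k^*\|$ and $\tilde\zeta=2\max_{k,q}\|A_{kq}^*\|$. Then $f$ is $L$-regular at $A^*$ with*
$$L=lr\,\tilde\zeta^{2(r-1)}\zeta^{2(l-1)}\|X\|^2,$$
*provided $L\neq0$.*

The proviso excludes only $r>1$ with $A^*=0$. There the original constant $\gamma/L$ is undefined, and since $J_*=0$, condition (6) admits only $\Delta=0$.

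### 4.3 Nonlinear Neural Networks with One Hidden Layer

Write $\|\cdot\|_\infty$ for the largest absolute entry of a matrix.

**Theorem 6.** *Let $W^*$ be a global minimizer of $g$, and suppose $\sigma'$ is continuous at each entry of $W_1^*X$. Put*
$$\zeta=2\max\{\|\sigma(W_1^*X)\|,\ \|W_2^*\|,\ \|\sigma'(W_1^*X)\|_\infty\}.$$
*Then $g$ is $L$-regular at $W^*$ with $L=\max\{\|X\|^2\zeta^4,\zeta^2\}$.*

The proof differentiates $\sigma$ only near the entries of $W_1^*X$. So it also covers the parametric ReLU when no entry is zero, which is exactly when $H(W^*)$ is defined.

Continuity of $\sigma'$ appears in the original proof but not in the original statement. The next result shows that Theorem 6 covers every case in which the conclusion is true.

**Proposition 2.** *Let $W^*$ be a global minimizer of $g$. If $\sigma'$ is discontinuous at some entry of $W_1^*X$, then $g$ is not $L$-regular at $W^*$ for any $L>0$.*

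Such cases exist. Take $d=1$, $X=Y=1$, $(W_1^*,W_2^*)=(0,1)$, and $\sigma(x)=1+x+x^2\sin(1/x)$ with $\sigma(0)=1$.

## 5 Conclusion

Both landscape properties follow from first-order facts about the error matrix. Gradient dominance holds because one layer can rescale the error exactly. Regularity holds because, on the cone (6), the linear part of the error dominates the remainder. Once zero loss is known to be attainable, the architecture enters only through products of norms.

## References

Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58.

Candès, E. J., Li, X., and Soltanolkotabi, M. (2015). Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Transactions on Information Theory*, 61(4):1985–2007.

Charles, Z. and Papailiopoulos, D. (2018). Stability and generalization of learning algorithms that converge to global optima. *ICML*. Theorem numbering follows arXiv:1710.08402.

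Csiba, D. and Richtárik, P. (2017). Global convergence of arbitrary-block gradient methods for generalized Polyak-Łojasiewicz functions. arXiv:1709.03014.

Elhishi, A., Roux, C., and d'Aspremont, A. (2026). Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.

Hardt, M. and Ma, T. (2017). Identity matters in deep learning. *ICLR*. arXiv:1611.04231.

Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.

Liu, C., Drusvyatskiy, D., Belkin, M., Davis, D., and Ma, Y.-A. (2023). Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. arXiv:2306.02601.

Liu, C., Zhu, L., and Belkin, M. (2022). Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59. arXiv:2003.00307.

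Nocedal, J. and Wright, S. J. (2006). *Numerical Optimization*, 2nd edition. Springer.

Polyak, B. T. (1963). Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878.

Rebjock, Q. and Boumal, N. (2023). Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

Zhou, Y. and Liang, Y. (2017). Characterization of gradient dominance and regularity conditions for neural networks. arXiv:1710.06910.

---

# Supplementary Materials

## A Proof of Main Results

By Sections 2.1–2.3, all three losses vanish at their minimizers, and the radii $\tau,\tilde\tau$ are positive.

### Proof of Lemma 1

Put $D=P^{-1}eR^{-1}$, so that $\|D\|_F\le\|e\|_F/\mu$. By (2), replacing $B$ by $B+tD$ turns the error into $(1+t)e$ and the loss into $\frac12(1+t)^2\|e\|_F^2$. Differentiating at $t=0$ gives
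$$\|e\|_F^2=\langle\nabla_BF,D\rangle\le\|\nabla_BF\|_F\,\|e\|_F/\mu .$$
Hence $\|\nabla_BF\|_F\ge\mu\|e\|_F$, and squaring gives the claim. ∎

### Proof of Theorem 1

Together, the side factors (3) consist of $X$ and $l-1$ matrices $W_j$. By (1), $\|W_j^{-1}\|\le1/\tau$. So Lemma 1 applies to every layer with $\mu=\tau^{l-1}\eta_{\min}(X)$. Summing over the $l$ layers gives $\|\nabla h\|_F^2\ge2l\mu^2h$. ∎

### Proof of Theorem 2

The side factors (4) contain in addition $r-1$ matrices $A_{kj}$, and $\|A_{kj}^{-1}\|\le1/\tilde\tau$ by (1). Apply Lemma 1 with $\mu=\tilde\tau^{r-1}\tau^{l-1}\eta_{\min}(X)$ and sum over the $lr$ layers. ∎

### Proof of Theorem 3

By (1), $\|\sigma(W_1X)^{-1}\|\le1/\tau$. Apply Lemma 1 to $W_2$ with $\mu=\tau$. ∎

### Proof of Lemma 2

For $\Delta=0$, both sides of (7) vanish. Fix $\delta$, put $v=J_*\Delta$, and let $\Delta\to0$ through nonzero values satisfying (6). Since $\|\Delta\|_F\le\|v\|_F/\delta$, differentiability gives $e(\theta)=v+o(\|v\|_F)$. Also $J(\theta)\to J_*$, so
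$$\nabla F(\theta)=J(\theta)^\top e(\theta)=J_*^\top v+o(\|v\|_F).$$
Pairing with $\Delta$, and separately taking norms, we get
$$\langle\nabla F,\Delta\rangle=(1+o(1))\|v\|_F^2,\qquad\|\nabla F\|_F^2\le(\|J_*\|^2+o(1))\|v\|_F^2 .$$
Since $\|J_*\|^2<L/2$, all sufficiently small $\Delta$ satisfying (6) obey
$$\langle\nabla F,\Delta\rangle\ \ge\ \tfrac12\|v\|_F^2\ \ge\ \max\Big\{\tfrac1L\|\nabla F\|_F^2,\ \tfrac{\delta^2}{2}\|\Delta\|_F^2\Big\}.$$
For every $\gamma$, the right side of (7) is a convex combination of the two terms in the maximum. ∎

### Proof of Theorems 4 and 5

Write $J_*\Delta=\sum_iJ_i\Delta_i$, with one term for each weight matrix. By Cauchy–Schwarz,
$$\|J_*\|^2\le\sum_i\|J_i\|^2. \tag{9}$$
In the two linear models, $e$ is a polynomial, so $J$ is continuous. By (2), $\|J_i\|\le\|P\|\|R\|$, with the side factors taken at the minimizer. Counting the matrices in (3) and (4) gives, respectively,
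$$\|J_*\|^2\le l\,(\zeta/2)^{2(l-1)}\|X\|^2=\frac{L}{4^{l-1}},$$
$$\|J_*\|^2\le lr\,(\tilde\zeta/2)^{2(r-1)}(\zeta/2)^{2(l-1)}\|X\|^2=\frac{L}{4^{l+r-2}}.$$
So Lemma 2 applies whenever the network has at least two weight matrices.

With only one weight matrix, $e=J_*\Delta=\Delta X$, $\nabla F=eX^\top$ and $L=\|X\|^2$. Then $\langle\nabla F,\Delta\rangle=\|e\|_F^2$. This is at least $\|\nabla F\|_F^2/L$, and by (6) it is at least $\delta^2\|\Delta\|_F^2$. So (7) holds in this case too. ∎

### Proof of Theorem 6

By (8) and the hypothesis on $\sigma'$, $J$ is continuous at $W^*$. The two blocks of $J_*$ have norms at most $(\zeta/2)^2\|X\|$ and $\zeta/2$. By (9),
$$\|J_*\|^2\le\tfrac1{16}\|X\|^2\zeta^4+\tfrac14\zeta^2\le\tfrac5{16}L<\tfrac12L,$$
and Lemma 2 applies. ∎

## B Proof of Complementary Results

Nothing in this section is used in Section A.

### Proof of Proposition 1

The product of the matrices (5) telescopes to $N$. Conversely, the factors of an invertible $N$ are invertible, and setting $C_k=U^\top B_n\cdots B_k$ gives (5).

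For (a), $M$ is invertible and $(MX-Y)X^\top=0$. By Pythagoras,
$$2h(W)=\|(W_l\cdots W_1-M)X\|_F^2+\|MX-Y\|_F^2 .$$
Since $X$ has rank $d$, the first term vanishes exactly when $W_l\cdots W_1=M$. The second term equals $\langle Y-MX,Y\rangle=\operatorname{Tr}YY^\top-\operatorname{Tr}\Sigma$.

For (b) and (c), we have $M=YX^{-1}$, so the conditions on factorizing $M$ say that the error is zero. Finally, $W_k^*-I=A_{kr}^*\cdots A_{k1}^*$ is invertible exactly when all its factors are. ∎

### Proof of Proposition 2

Let $\sigma'$ be discontinuous at $z=(W_1^*X)_{ij}$. Then for some $c\ne0$ there are arbitrarily small $s$ with $(\sigma'(z+s)-\sigma'(z))/c\ge1$. By Darboux's theorem, a derivative has the intermediate value property. So there are nonzero $t_n\to0$ with $\sigma'(z+t_n)=\sigma'(z)+c$.

Let $E$ have entry $1$ in position $(i,j)$ and zeros elsewhere. Put $V=cW_2^*E$, which is nonzero because $W_2^*$ is invertible. Set $D_1=EX^{-1}$. Since $\sigma(W_1^*X)$ is invertible, (8) lets us choose $D_2$ so that $D=(D_1,D_2)$ satisfies $J_*D=-V/2$.

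At $W^{(n)}=W^*+t_nD$ we have $W_1^{(n)}X=W_1^*X+t_nE$. Hence, using (8),
$$\frac{e(W^{(n)})}{t_n}\to J_*D=-\frac V2,\qquad J(W^{(n)})D\to J_*D+V=\frac V2 .$$
It follows that
$$\frac{\langle\nabla g(W^{(n)}),\,t_nD\rangle}{t_n^2}=\Big\langle\frac{e(W^{(n)})}{t_n},\,J(W^{(n)})D\Big\rangle\to-\tfrac14\|V\|_F^2<0 .$$
The points $W^{(n)}$ tend to $W^*$ and all satisfy (6) with $\delta=\|J_*D\|_F/\|D\|_F>0$. For large $n$, the left side of (7) is negative and its right side is nonnegative. So no radius $\epsilon(\delta)$ works. ∎
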